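# Beating Treewidth by Almost a Logarithmic Factor on a Class of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Junction-tree propagation takes time $d^{\Theta(\mathrm{tw})}$, up to a polynomial factor, on a Bayesian network with $d$ values per variable and a moralised graph of treewidth $\mathrm{tw}$. Kwisthout, Bodlaender and van der Gaag derived a lower bound with exponent $\mathrm{tw}/\log \mathrm{tw}$ from the Exponential Time Hypothesis (ETH), and asked whether special arc configurations can escape it. The algorithms that recently refuted the ETH reach the exponent $\mathrm{tw}/\sqrt{\log \mathrm{tw}}$ on sparse networks of linear treewidth. In this paper, we construct a class of graphs, with at most two parents per node and unbounded treewidth, on which exact inference has exponent $O(\mathrm{tw}\,(\log\log \mathrm{tw})^{3/2}/\log \mathrm{tw})$. The result needs no complexity assumption, and holds for all rational probability tables, all evidence and all $d\ge 2$. A lower bound that is valid for every class of graphs can therefore exceed $\mathrm{tw}/\log \mathrm{tw}$ by at most a factor $O((\log\log \mathrm{tw})^{3/2})$.

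## 1 INTRODUCTION

The standard algorithms for exact inference in a Bayesian network have a running time whose exponent is the treewidth of the network's moralised graph. Kwisthout, Bodlaender and van der Gaag [1] investigated how far this exponent can be lowered. They showed that an algorithm for arbitrary networks with exponent $o(\mathrm{tw}/\log \mathrm{tw})$ would contradict the ETH. Their proof rests on a theorem of Marx [2], which gives this bound for constraint satisfaction on *every* recursively enumerable class of graphs of unbounded treewidth. They left open whether their own bound extends to every class, or whether some arc configurations admit faster inference.

The question is of interest mainly for networks with a bounded number of parents. On a complete acyclic graph, for example, inference is polynomial simply because one table is as large as the joint distribution. With few parents no such effect occurs, and the logarithm in the bound could be taken for a weakness of the proof. Marx conjectured that it can be removed [2]. Alon and Marx [3] showed that his embedding technique cannot remove it, but their result does not yield an algorithm.

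In October 2026, two preprints refuted the ETH [4, 5]. The theorems of [1, 2] thereby ceased to give lower bounds, and one proposed substitute for the ETH is too coarse to resolve logarithmic factors in the exponent [6]. Gaspers [7] extended the new algorithms to sums of products over any commutative ring. For networks with $n$ nodes and a bounded number of parents, his theorem gives the exponent $O(n/\sqrt{\log n})$. This is $O(\mathrm{tw}/\sqrt{\log \mathrm{tw}})$ in the most favourable case, when the treewidth is linear in $n$. We know of no class of graphs with a bounded number of parents on which a larger saving over treewidth has been obtained for arbitrary tables.

In this paper, we nearly square that saving. We construct a class of graphs of bounded degree and linear treewidth on which exact inference has exponent

$$O\!\left(\frac{\mathrm{tw}\cdot(\log\log \mathrm{tw})^{3/2}}{\log \mathrm{tw}}\right).$$

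The algorithm is deterministic and uses Gaspers' algorithm as a subroutine. It applies already to binary variables, and it also counts the solutions of constraint-satisfaction instances on the same underlying graphs. Almost the entire logarithm in Marx' bound thus corresponds to a real algorithmic saving. We do not reach the exponent $o(\mathrm{tw}/\log \mathrm{tw})$, and we claim no improvement for arbitrary networks.

Section 2 fixes notation and states the results that we use. Section 3 explains the idea of the construction and its relation to earlier work. The construction and all proofs are given in Section 4, and Section 5 discusses what remains open.

## 2 PRELIMINARIES

We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ for the indicator of a statement. The logarithm $\log$ is binary.

### 2.1 Bayesian networks

A Bayesian network $\mathcal B$ consists of a directed acyclic graph $\mathbf G_{\mathcal B}$ on finite-valued variables and, for each variable, a full table of rational conditional probabilities given its parents. The joint distribution $\Pr$ is the product of these tables, and $\|\mathcal B\|$ is the length of the network's encoding. The moralised graph is obtained by joining every two parents of a common child and ignoring directions. By *exact inference* we mean computing $\Pr(\mathbf e)$ for a given assignment $\mathbf e$ to some of the variables. Two such computations give any defined posterior probability $\Pr(x\mid\mathbf e)$, and so decide the POSITIVE INFERENCE problem of [1].

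An undirected graph $\mathbf H$ gives rise to directed graphs in two ways. One is to take an acyclic orientation of $\mathbf H$. The other is to take the *two-layer graph* of $\mathbf H$, which has a root for each vertex and, for each edge, a node whose two parents are the ends of that edge. The two-layer graph is built in the first step of the reduction in [1]. In both cases the moralised graph contains $\mathbf H$.

### 2.2 Sums of products

A *sum-product instance* consists of finite-valued variables and of tables, each of which maps the assignments to some of the variables into a commutative ring. Its *value* is the sum, over all assignments, of the product of the tables. The *width* of a table is the logarithm of its number of entries. A *tensor network on* $\mathbf H$ is an instance with one variable for each edge of $\mathbf H$ and, for each vertex, one table over the incident edges.

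**Fact 1** (Gaspers [7, Theorem 27]) *Consider a sum-product instance in which every table has width at most $W$ and the widths sum to at most $L$. Its value can be computed deterministically with $2^{O(L/\sqrt{\log(2+L/W)})}$ operations, plus a number of operations linear in the input size. A ring operation counts as one operation, and the constants do not depend on the ring.*

The expression in the exponent increases with both $L$ and $W$, which is why upper bounds can be substituted for them.

### 2.3 Graphs and lattices

For a set $S$ of vertices, $e(S)$ denotes the number of edges with exactly one end in $S$. A graph with $n$ vertices and treewidth $\mathrm{tw}$ has a set of at most $\mathrm{tw}+1$ vertices whose removal leaves components of at most $n/2$ vertices each. We further need cubic expanders and a dense lattice.

**Fact 2** (Bollobás [8]) *There is a rational constant $\beta\in(0,1]$ such that, for every sufficiently large even $a$, some cubic graph on $a$ vertices has $e(S)\ge\beta\min(|S|,a-|S|)$ for all $S$.*

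**Fact 3** *For every sufficiently large $r$, there is a self-dual lattice $\Lambda\subset\mathbb R^r$ whose non-zero vectors have length at least $\sqrt r/5$. Every point of $\mathbb R^r$ is within distance $5\sqrt r/2$ of $\Lambda$.*

The first statement follows from the Conway–Thompson theorem [9, Chapter II, Theorem 9.5]. The second follows from Banaszczyk's inequality [10]: the covering radius of a lattice times the minimum distance of its dual is at most $r/2$. A self-dual lattice has determinant 1. Finally, a ball of radius $\varrho$ in $\mathbb R^r$ has volume at most $(\varrho\sqrt{2\pi e/r})^r$.

## 3 THE BASIC APPROACH

Marx' theorem [2] concerns constraint-satisfaction instances $\mathcal I$ with two variables per constraint, whose primal graph $\mathbf G$ belongs to a fixed recursively enumerable class of unbounded treewidth. It states that the ETH fails if, for some computable $f$, these instances can be decided in time

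$$f(\mathbf G)\cdot\|\mathcal I\|^{o(\mathrm{tw}(\mathbf G)/\log \mathrm{tw}(\mathbf G))}.$$

We approach this exponent in two stages, each of which saves a factor of about $\sqrt{\log n}$ on a graph with $n$ vertices.

The first stage works on groups of edges that join the opposite corners of an $\ell$-dimensional cube. The test that both ends of every such edge carry the same value has full rank across each of the $\ell$ coordinate cuts of the cube. It can nevertheless be written as a sum of pieces, each of which has small rank across an average coordinate cut. For every term of the resulting sum, we choose a good coordinate and merge all vertices that agree in that coordinate. The total width then drops by a factor of about $\sqrt\ell$. The second stage applies Fact 1 to the merged instance.

The splitting of the test is not our idea. As described in [7], the preprint [5] splits the test for the two diagonals of a rectangle, and chooses between rows and columns term by term. The preprint [4] expresses the flip of all bits as a polynomial in flips of single bits, up to a correction of low rank; a related use of interpolation occurs in [11]. Lemma 3 below is a version of these tools for a whole cube. We prove it directly, using Barvinok's treatment of permanents of low-rank matrices [12].

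Our contribution is a graph on which the two savings multiply. They do not multiply if the vertices are arranged in a product $[m]^\ell$. Merging then leaves only $m=n^{1/\ell}$ tables, and the total saving is $\sqrt\ell\cdot\sqrt{(\log n)/\ell}=\sqrt{\log n}$, as before. We need $\ell$ coordinates that each take $2^{\Omega(\ell)}$ values, on far fewer than $2^{\ell^2}$ vertices. The coordinates must therefore be strongly dependent. This dependence must not create a sparse cut, because the treewidth would then drop along with the running time.

We obtain such coordinates as $\ell$ noisy observations of one hidden point of a flat torus. A single observation confines the point to an exponentially small region. Yet every fixed yes/no question about all $\ell$ observations has nearly the same probability of a positive answer at most points. The Fourier argument for this property is of the kind used by Khot and Naor [13] for flat tori. Comparing shifted densities through their square roots is familiar from [14], and the property itself is akin to lower bounds for replicable mean estimation [15].

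## 4 THE COMPLEXITY RESULT

Throughout this section, $\ell$ is a sufficiently large power of two, and

$$r=10^6\ell,\qquad \kappa=r^9,\qquad Q=\{+1,-1\}^\ell .$$

All implied constants are absolute. We begin by defining the object from which our graphs are built.

**Definition 1** *A* hiding table *is an array $\tau(x,k)$ of symbols, called* tokens, *with rows $x$ in a set $\Gamma$ of size $r^{2r}$ and columns $k\in[\kappa]$, such that*

1. *every token occurs in at most a fraction $2^{-r}$ of the rows;*
2. *for every function $g$ from $\ell$-tuples of tokens to $\{0,1\}$, the function*
$$F_g(x)=\kappa^{-\ell}\sum_{\mathbf k\in[\kappa]^\ell} g\big(\tau(x,k_1),\dots,\tau(x,k_\ell)\big)$$
*has variance at most $1/100$ for a uniformly random $x\in\Gamma$.*

**Lemma 1** *A hiding table exists.*

**Proof.** Let $\Lambda$ be the lattice of Fact 3. The torus $\mathbb T=\mathbb R^r/\Lambda$ has volume 1. For $\Gamma$ we take its subgroup $(r^{-2}\Lambda)/\Lambda$, which has $r^{2r}$ points. Every point of $\mathbb T$ is within distance $1/r$ of $\Gamma$, and the Voronoi regions of $\Gamma$ have equal volume.

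*The noise.* Put $\varrho=\sqrt r/20$. Balls of radius $\varrho$ embed in $\mathbb T$; let $V$ be their volume. For $x\in\Gamma$ and $u\in\mathbb T$, define

$$\psi_x(u)=\min\{1,\ \max\{0,\ r\,(1-\mathrm{dist}(u,x)/\varrho)\}\}.$$

This function vanishes outside the ball of radius $\varrho$ around $x$, and equals 1 on the ball of radius $(1-1/r)\varrho$. The number $Z=\int\psi_x^2$ does not depend on $x$, and satisfies $V/4\le Z\le V$.

Let $y$ be a shortest vector representing $x-x'$. We integrate along $y$ and apply the Cauchy–Schwarz inequality. As $\psi_x$ is rotationally symmetric, this gives

$$\int(\psi_x-\psi_{x'})^2\le\int\langle\nabla\psi_x,y\rangle^2=\frac{|y|^2}{r}\int|\nabla\psi_x|^2\le\frac{|y|^2}{r}\cdot\frac{r^2}{\varrho^2}\,V\le1600\,|y|^2Z. \tag{1}$$

*The tokens.* Draw $\lceil r^6/Z\rceil$ independent uniform points of $\mathbb T$; these are the tokens. For $x,x'\in\Gamma$, consider the sum $\sum_t\psi_x(t)\psi_{x'}(t)$ over all tokens, and also the number of tokens within distance $\varrho$ of $x$. Each is a sum of independent variables in $[0,1]$ with mean at most $4(r^6+1)$. By Bernstein's inequality, each deviates from its mean by more than $r^4$ with probability $e^{-\Omega(r^2)}$. There are at most $2r^{4r}$ such sums, so we can fix the tokens such that none of them deviates by that much.

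Let $\phi_x$ be the vector $(\psi_x(t))_t$, scaled to unit length. It has at most $5r^6$ non-zero entries, and $\langle\phi_x,\phi_{x'}\rangle=Z^{-1}\int\psi_x\psi_{x'}+O(r^{-2})$. By (1),

$$\|\phi_x-\phi_{x'}\|^2\le1600\,\mathrm{dist}(x,x')^2+O(r^{-2}). \tag{2}$$

The squared entries of $\phi_x$ form a probability distribution on the tokens. We round its non-zero probabilities up or down to multiples of $1/\kappa$, keeping their sum equal to 1. This changes the distribution by at most $5r^{-3}$ in total variation. Row $x$ of the table now lists the tokens with the rounded frequencies.

*The first property.* A token $t$ occurs only in rows $x$ within distance $\varrho$ of $t$. The Voronoi regions of these rows lie in a ball of radius $\varrho+1/r\le\sqrt r/10$. This ball has volume at most $(\sqrt{2\pi e}/10)^r\le2^{-r}$.

*The second property.* For non-negative unit vectors $\phi$ and $\phi'$, the distributions formed by their squared entries have total variation distance at most $\|\phi-\phi'\|$. Moreover,

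$$\|\phi^{\otimes\ell}-\phi'^{\otimes\ell}\|^2=2-2\langle\phi,\phi'\rangle^\ell\le\ell\,\|\phi-\phi'\|^2 .$$

Combining this with (2) and the rounding error, we find for every $g$ that

$$|F_g(x)-F_g(x')|\le40\sqrt\ell\cdot\mathrm{dist}(x,x')+O(r^{-1/2}).$$

Define $\widetilde F(u)=\min_{x\in\Gamma}\big(F_g(x)+40\sqrt\ell\cdot\mathrm{dist}(u,x)\big)$. This function is $40\sqrt\ell$-Lipschitz on $\mathbb T$, and differs from $F_g$ by $O(r^{-1/2})$ on $\Gamma$. The frequencies of its Fourier series are the vectors of the dual lattice, which is $\Lambda$. Parseval's identity therefore gives

$$1600\,\ell\ \ge\int|\nabla\widetilde F|^2\ \ge\ 4\pi^2\cdot\frac r{25}\cdot\mathrm{Var}(\widetilde F)\ \ge\ r\cdot\mathrm{Var}(\widetilde F).$$

So $\widetilde F$ has standard deviation at most $0.04$. If $u$ is uniform on $\mathbb T$, then its nearest point $x\in\Gamma$ is uniform on $\Gamma$, and $|\widetilde F(u)-F_g(x)|=O(r^{-1/2})$. The standard deviation of $F_g$ is thus at most $0.04+O(r^{-1/2})\le0.1$. □

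From a hiding table we now construct a graph $\mathbf H_\ell$. A *cube* is a triple $b=(x,\mathbf k^{+},\mathbf k^{-})\in\Gamma\times[\kappa]^\ell\times[\kappa]^\ell$. The graph has a vertex $(b,s,i)$ for every cube $b$, every corner $s\in Q$ and every $i\in[\log\ell]$. The *label* of this vertex is the tuple of tokens

$$\big(\tau(x,k_1^{s_1}),\dots,\tau(x,k_\ell^{s_\ell})\big),$$

where the sign $s_j$ selects $k_j^+$ or $k_j^-$. The vertices with a given label form a *block*. There are two types of edge:

- a *long* edge joins each vertex $(b,s,i)$ to its *partner* $(b,-s,i)$;
- the *short* edges form, on each block, a cubic graph as in Fact 2.

Fact 2 applies because every block has a size divisible by $2^\ell$. Indeed, exchanging $k_j^+$ and $k_j^-$ while negating $s_j$ preserves the label, and these $\ell$ operations generate a free action of $\mathbb Z_2^\ell$. An edge that arises as both types is kept once. The graph $\mathbf H_\ell$ has maximum degree at most 4, and its number of vertices $n$ satisfies

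$$n=|\Gamma|\,\kappa^{2\ell}\,2^\ell\log\ell,\qquad\log n=\Theta(\ell\log\ell). \tag{3}$$

For $j\in[\ell]$, a *$j$-cell* is the set of all vertices whose label has a given token in position $j$. We will use three properties of the $j$-cells:

- each has at most $n2^{-r}$ vertices, by the first property of the table;
- each short edge lies within a single $j$-cell;
- for each cube, the half with $s_j=+1$ lies within a single $j$-cell, and so does the half with $s_j=-1$.

**Example 1** *To illustrate the definitions, we take $\ell=2$. Suppose that a cube selects the tokens $a,a'$ for the first position and $c,c'$ for the second, all distinct. Its four vertices have the labels $(a,c)$, $(a,c')$, $(a',c)$ and $(a',c')$, and its two long edges are the diagonals of this rectangle. The 1-cells of $a$ and $a'$ divide the rectangle into rows, and the 2-cells of $c$ and $c'$ divide it into columns. Either division cuts both long edges. The short edges connect the vertex labelled $(a,c)$ to equally labelled vertices of other cubes, which may stem from other rows of the table.*

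To make $\mathbf H_\ell$ unique, we take the lexicographically first hiding table and the first suitable cubic graphs. Exhaustive search finds them in time $2^{O(n/2^\ell)}$. Up to renaming tokens there are at most $(|\Gamma|\kappa)^{|\Gamma|\kappa}$ tables, and each has to be tested against at most $2^{|\Gamma|\kappa^\ell}$ functions $g$. A block of size $a\le n2^{-r}$ requires time $2^{O(a\log a)}$.

**Lemma 2** *The treewidth of $\mathbf H_\ell$ is $\Theta(n)$.*

**Proof.** We first show that $e(S)>\beta n/20$ for every set $S$ with $n/4\le|S|\le n/2$. Suppose that this fails for some $S$. Let $S'$ be the union of the blocks that have most of their vertices in $S$, and let $g$ be the indicator of their labels. Applying Fact 2 to each block shows that $S$ and $S'$ differ in at most $e(S)/\beta\le n/20$ vertices. The mean $\mu=|S'|/n$ of $F_g$ therefore lies between $1/5$ and $11/20$.

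Now choose a vertex uniformly at random. Given its row $x$, its label and the label of its partner consist of $2\ell$ independent uniform entries of that row. So $S'$ separates the vertex from its partner with probability

$$2\,\mathbb E[F_g(1-F_g)]=2\big(\mu(1-\mu)-\mathrm{Var}(F_g)\big)\ge2\,(0.16-0.01)=0.3 .$$

This can happen only if $S$ separates the two vertices, or if $S$ and $S'$ differ on one of them. The probability is thus at most $2e(S)/n+2/20\le0.2$, a contradiction.

Take a separator of at most $\mathrm{tw}+1$ vertices as in Section 2.3. If $\mathrm{tw}+1\le n/2$, then some union $S$ of the remaining components has $n/4\le|S|\le n/2$. It follows that $4(\mathrm{tw}+1)\ge e(S)>\beta n/20$. □

We turn to the algorithm, and first consider a single cube. Let $q\ge1$, and let each corner $s\in Q$ carry a word $X_s\in[\ell]^q$. The *antipodal test* is the function

$$T(X)=\prod_{s\in Q}\mathbf 1[X_s=X_{-s}].$$

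Half a cube carries $p=2^{\ell-1}q$ letters, that is, $w=p\log\ell$ bits. For a rational-valued function $\Phi$ of $X$, let $\mathrm{rk}_j(\Phi)$ be the rank of $\Phi$ as a $2^w\times2^w$ matrix. Its rows are indexed by the words at the corners with $s_j=+1$, and its columns by the other words.

**Lemma 3** *There is a constant $C\ge1$ such that, with $\varepsilon=C\sqrt{(\log\ell)/\ell}$, the antipodal test is a sum of at most $2^{w/\ell}$ non-zero rational-valued functions $\Phi$, each of which satisfies*

$$\frac1\ell\sum_{j=1}^\ell\log\mathrm{rk}_j(\Phi)\le\varepsilon w .$$

*The tables of these functions can be computed in time $2^{O(\ell w)}$.*

**Proof.** Let $D$ be the adjacency matrix of the hypercube on $Q$, and let $J$ be the permutation matrix of $s\mapsto-s$. For $I\subseteq[\ell]$, the vector $(\prod_{j\in I}s_j)_{s\in Q}$ is an eigenvector of both, with the eigenvalues $\ell-2|I|$ and $(-1)^{|I|}$, respectively. These vectors form a basis.

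Put $h=\lceil\sqrt{8\ell\ln\ell}\,\rceil$. By interpolation, there is a rational polynomial $P$ of degree at most $h$ with $P(\ell-2m)=(-1)^m$ for all integers $m$ with $|m-\ell/2|\le h/2$. Write

$$J=A+R,\qquad A=P(D).$$

Then $A_{ss'}=0$ if $s$ and $s'$ differ in more than $h$ positions. The matrix $R$ annihilates the basis vectors with $\big||I|-\ell/2\big|\le h/2$. By Hoeffding's inequality, its rank $\rho$ is at most $2e^{-h^2/(2\ell)}2^\ell\le2^{\ell+1}/\ell^4$.

*Expanding the test.* A *port* is a pair $u=(s,m)\in Q\times[q]$, and $X_u$ is the $m$-th letter of $X_s$. The port is a *source* if $s_1=+1$, and a *sink* otherwise. A *matching* is a set of disjoint pairs, each consisting of a source $(s,m)$ and a sink $(s',m)$ with the same $m$. For a matrix $Y$ indexed by $Q$, the $Y$-weight of a matching is the product, over its pairs, of

$$Y_{ss'}\cdot\mathbf 1[X_{(s,m)}=X_{(s',m)}].$$

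The sum of the $J$-weights of all perfect matchings equals $T(X)$, because only the antipodal matching contributes. We substitute $J=A+R$ and expand. This writes $T(X)$ as a sum over all matchings $M$, perfect or not. The term for $M$ is its $A$-weight $\mathrm{wt}(M)$, multiplied by the total $R$-weight of the perfect matchings of the ports not covered by $M$.

To rewrite the second factor, choose rationals $\alpha_{s,k}$ such that $R_{ss'}=\sum_{k=1}^\rho\alpha_{s,k}\alpha_{s',k}$ whenever $s_1=+1$ and $s'_1=-1$. Introduce indeterminates $\xi_{m,k,a}$ and $\eta_{m,k,a}$ for $(m,k,a)\in[q]\times[\rho]\times[\ell]$. Their number is $N=2q\rho\ell\le8p/\ell^3$. With a port $u=(s,m)$ we associate the linear form

$$\lambda_u=\sum_k\alpha_{s,k}\,\xi_{m,k,X_u}\ \text{ for a source},\qquad\lambda_u=\sum_k\alpha_{s,k}\,\eta_{m,k,X_u}\ \text{ for a sink}.$$

Let $\mathcal E$ be the linear functional that maps a monomial to the number of bijections from its $\xi$-factors to its $\eta$-factors that preserve the subscripts. For a source $u=(s,m)$ and a sink $u'=(s',m')$, we have $\mathcal E(\lambda_u\lambda_{u'})=R_{ss'}\mathbf 1[m=m']\mathbf 1[X_u=X_{u'}]$. By multilinearity, $\mathcal E(\prod_{u\in U}\lambda_u)$ is the total $R$-weight of the perfect matchings of a set $U$ of ports. Hence

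$$T(X)=\sum_M\mathrm{wt}(M)\cdot\mathcal E\Big(\prod_{u\text{ not covered by }M}\lambda_u\Big). \tag{4}$$

*The pieces.* The *profile* of $M$ is the vector $\mathbf c\in\{0,\dots,p\}^\ell$ in which $c_j$ counts the pairs whose corners differ in position $j$. Let $\Phi_{\mathbf c}$ be the part of (4) that comes from matchings with profile $\mathbf c$. Since $p\ge2^{\ell-1}$, the number of profiles is at most $(p+1)^\ell\le2^{p/\ell}\le2^{w/\ell}$. We discard the pieces that vanish identically. In a matching of non-zero $A$-weight, the corners of each pair differ in at most $h$ positions. Every remaining piece therefore has

$$\sum_jc_j\le hp. \tag{5}$$

The pieces can be tabulated in time $2^{O(\ell w)}$. For each of the $2^{2w}$ arguments, we list the at most $2^{\ell p}$ perfect matchings with a choice of $A$ or $R$ for each pair.

*The ranks.* Fix $\mathbf c$ and $j$. We call the $p$ ports with $s_j=+1$ *left* and the others *right*. Consider a set $K$ of $c_j$ left ports, letters $y\in[\ell]^K$, a profile $\mathbf c'$, and a monomial $\mathfrak m$ of degree at most $p$. These define a function of the left letters,

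$$\mathbf 1[X_K=y]\cdot\sum_{M'}\mathrm{wt}(M')\cdot\Big(\text{coefficient of }\mathfrak m\text{ in}\prod_u\lambda_u\Big). \tag{6}$$

Here $M'$ ranges over the matchings of profile $\mathbf c'$ on the left ports outside $K$. The product is over the left ports that are outside $K$ and not covered by $M'$.

We claim that the functions (6) span every column of $\Phi_{\mathbf c}$. Fix the right letters, and group the matchings by their right–right pairs and their $c_j$ left–right pairs. Within a group, the left ends of the left–right pairs form a fixed set $K$. The weight of the fixed pairs is a constant times $\mathbf 1[X_K=y]$, where $y$ lists the letters at the right ends. The left–left pairs range over all matchings outside $K$ that have the profile $\mathbf c'$ needed to complete $\mathbf c$. Finally, the product in (4) is a left product $\Pi$ times a fixed right product $\Pi'$, and

$$\mathcal E(\Pi\,\Pi')=\sum_{\mathfrak m}(\text{coefficient of }\mathfrak m\text{ in }\Pi)\cdot\mathcal E(\mathfrak m\,\Pi').$$

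Each group thus contributes a linear combination of the functions (6), which proves the claim.

We count these functions using the inequality $\binom ab\le\ell^b(1+1/\ell)^a$, and find

$$\mathrm{rk}_j(\Phi_{\mathbf c})\le\binom p{c_j}\,\ell^{c_j}\cdot2^{p/\ell}\cdot\binom{p+N}N\le\ell^{2c_j}\,2^{O(p/\ell)}.$$

By (5), the average of $\log\mathrm{rk}_j(\Phi_{\mathbf c})$ over $j$ is at most $2hw/\ell+O(w/\ell)$. This is at most $\varepsilon w$ for a suitable constant $C$. □

The following theorem applies Lemma 3 to all cubes of $\mathbf H_\ell$ at once. The cells are so small that Fact 1 gives a second saving on the result.

**Theorem 1** *The value of a tensor network on $\mathbf H_\ell$, with rational tables and at most $d\ge2$ values per variable, can be computed deterministically in time*

$$d^{\,O(n(\log\log n)^{3/2}/\log n)}$$

*times a fixed polynomial in the input length.*

**Proof.** Put $q=\lceil\log d\rceil$. We encode each variable by $q$ bits, and extend the tables by zeros. For every long edge, we give each end its own copy of the edge's variable. The $\log\ell$ copies at a corner of a cube then form a word in $[\ell]^q$, whose $m$-th letter consists of their $m$-th bits. The value of the network is unchanged if we add one antipodal test for each cube. Half a cube has $w/q$ vertices, so the numbers $w$ of all cubes sum to $qn/2$.

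We expand every test by Lemma 3. The value becomes a sum of at most $2^{qn/\ell}$ terms, in each of which every cube $b$ carries one piece $\Phi_b$. Consider one term. By averaging, there is a position $j$ with

$$\sum_b\log\mathrm{rk}_j(\Phi_b)\le\varepsilon qn/2. \tag{7}$$

By Gaussian elimination we find such a position, together with factorisations

$$\Phi_b=\sum_{z_b=1}^{\mathrm{rk}_j(\Phi_b)}\Phi_b^+(z_b,X^+)\cdot\Phi_b^-(z_b,X^-),$$

where $X^+$ and $X^-$ are the words on the two halves of the cube. We regard each $z_b$ as a new variable.

We assign the table of each vertex to the $j$-cell of that vertex. We assign $\Phi_b^+$ and $\Phi_b^-$ to the $j$-cells that contain the corresponding halves of $b$. Every variable other than the $z_b$ now occurs in the tables of just one cell. In each cell, we multiply the tables and sum out these variables. This leaves a sum-product instance over the variables $z_b$, with one table per cell, whose value is the term under consideration.

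The variable $z_b$ has at most $2^w$ values, which amounts to $q$ bits for each vertex of a half of $b$. The table of a cell therefore has width at most $W=qn2^{-r}$. Each $z_b$ occurs in at most two tables, so by (7) the widths sum to at most $L=\varepsilon qn$. Since $L/W=\varepsilon2^r\ge2^\ell$, Fact 1 evaluates the term with

$$2^{O(\varepsilon qn/\sqrt\ell)}=2^{O(qn\sqrt{\log\ell}/\ell)}$$

operations. This bound also absorbs the number of terms.

The remaining costs are smaller. There are more than $2^r$ cubes, so $\ell w\le qn/2^\ell$. The variables of a cell have $O(qn2^{-r})$ bits in total. The pieces, their factorisations and the tables of the cells can thus be computed by brute force, in time $2^{O(qn/2^\ell)}$ times a polynomial in the input length. We clear the denominators of the tables of the cells, and apply Fact 1 in the ring $\mathbb Z/2^\nu\mathbb Z$. Here $2^\nu$ exceeds twice the product of the number of assignments and the largest absolute entries of the tables, so that the integer value can be recovered. The number $\nu$, and hence the cost of a ring operation, obeys the same bound as the brute-force steps.

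Finally, (3) gives $\sqrt{\log\ell}/\ell=O((\log\log n)^{3/2}/\log n)$, and $2^q\le d^2$. □

We can now state our main result. Let $\mathcal H$ be the class of the graphs $\mathbf H_\ell$.

**Theorem 2** *The class $\mathcal H$ is decidable and has maximum degree at most 4 and unbounded treewidth. Let $\mathcal B$ be any Bayesian network whose graph is the two-layer graph, or an acyclic orientation, of a member of $\mathcal H$. If each variable has at most $d\ge2$ values and the moralised graph has treewidth $\mathrm{tw}$, then exact inference in $\mathcal B$ can be performed deterministically in time*

$$d^{\,O(\mathrm{tw}\,(\log\log \mathrm{tw})^{3/2}/\log \mathrm{tw})}\cdot\|\mathcal B\|^{O(1)}.$$

*The corresponding bound holds for counting the solutions of a constraint-satisfaction instance with two variables per constraint and a primal graph in $\mathcal H$.*

**Proof.** The properties of $\mathcal H$ follow from the construction and Lemma 2. The moralised graph of $\mathcal B$ contains some $\mathbf H_\ell$ and has at most $3n$ vertices, so $\mathrm{tw}=\Theta(n)$. We can construct $\mathbf H_\ell$ with its labels within the stated time. As its degree is bounded, we can also match it to the input graph in polynomial time [16]. By Theorem 1, it remains to write $\Pr(\mathbf e)$ as the value of a tensor network on $\mathbf H_\ell$.

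Suppose first that $\mathbf G_{\mathcal B}$ is an orientation of $\mathbf H_\ell$. We let the variable $y_{uv}$ of an arc $u\to v$ range over the values of $u$, and give vertex $v$ the table

$$\sum_{a}\ \Pr\big(v=a\mid(y_{uv})_{u\to v}\big)\prod_{v\to v'}\mathbf 1[y_{vv'}=a],$$

where $a$ ranges over the values of $v$ that agree with $\mathbf e$. The value of this network is $\Pr(\mathbf e)$.

For the two-layer graph, we orient $\mathbf H_\ell$ arbitrarily and use the same variables. In the table of $v$, we replace the conditional probability by $\Pr(v=a)\prod_{u\to v}\omega_{uv}(y_{uv},a)$. Here $\omega_{uv}$ is the probability that the common child of $u$ and $v$ agrees with $\mathbf e$, given the values of these two parents. The value is again $\Pr(\mathbf e)$.

For constraint satisfaction, we omit the factor $\Pr(v=a)$ and let $\omega_{uv}$ be the indicator that the constraints on $u$ and $v$ hold. □

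## 5 CONCLUSIONS

Kwisthout, Bodlaender and van der Gaag asked whether the arrangement of a network's arcs can be exploited to speed up inference when the treewidth is large. We have constructed arrangements, with two parents per non-root node, that reduce the exponent by a factor $(\log \mathrm{tw})^{1-o(1)}$ for all probability tables. The constants in our construction are enormous, and the result is of asymptotic interest only.

Theorem 2 limits any extension of their lower bound to all classes of graphs. Since $d\le\|\mathcal B\|$, POSITIVE INFERENCE on our class takes time

$$\|\mathcal B\|^{\,o(\mathrm{tw}/(\log \mathrm{tw})^{1-\delta})}$$

for every fixed $\delta>0$, with no additional factor depending on the graph. Whatever hypothesis replaces the ETH, it cannot be true and also exclude this running time on every class. The same holds for Marx' theorem. In particular, the exponent $\mathrm{tw}/\sqrt{\log \mathrm{tw}}$ suggested by the recent algorithms is not a lower bound for every class.

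Our exponent still exceeds $\mathrm{tw}/\log \mathrm{tw}$ by a factor $(\log\log \mathrm{tw})^{3/2}$. Tuning the present construction will not take it below that threshold. A graph with $n$ vertices has cubes of dimension at most $\log n$ and at most $n$ cells, so each of our two stages saves a factor $O(\sqrt{\log n})$. We leave open whether some class with a bounded number of parents and unbounded treewidth admits the exponent $o(\mathrm{tw}/\log \mathrm{tw})$.
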